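# Locating the DMD–DFT transition on analytic invariant tori

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subtracting the temporal mean can collapse Companion Dynamic Mode Decomposition (DMD) into a Discrete Fourier Transform (DFT). For delay-embedded observables with finitely many Koopman modes, the collapse is known to end once the model order passes the number of modes. We locate this transition, at singular value tolerance $\varepsilon$, for a class of observables with infinitely many modes. The motion is quasi-periodic with $s$ independent frequencies, the Fourier coefficients of the observables lie between two decaying exponentials, and enough time delays are taken.

For every non-resonant frequency vector, the transition is governed by recurrence. Up to constant factors in the order and in $\log(1/\varepsilon)$, it occurs at the logarithmically averaged time that the orbit takes to return within $1/\log(1/\varepsilon)$ of its start. When the coefficients have size $e^{-h(k)+o(|k|)}$ for a norm $h$, we characterize the frequency vectors for which the transition occurs at $\operatorname{vol}\{h\le1\}\log^s(1/\varepsilon)$, the asymptotic number of modes above the tolerance. Almost all vectors qualify. For $s\ge2$, the exceptions have Hausdorff dimension $s-1/s$ and include Diophantine vectors.

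## 1. Introduction

The Koopman operator makes a nonlinear process linear, usually at the price of infinitely many modes. A computation keeps finitely many of them, so one has to decide how many are needed. Dynamic Mode Decomposition (DMD) [14, 16] leaves this decision to the user, in the form of a model order.

Mean subtraction offers a way to make the decision. Chen, Tu and Rowley [6] found that it can force the DMD eigenvalues onto roots of unity, whatever the data contain. Following further work by Hirsh and co-workers [7], Seenivasaharagavan, Korda, Arbabi and Mezić [17] settled the matter for observables with $r<\infty$ Koopman modes. With enough delays, mean-subtracted DMD is a Discrete Fourier Transform (DFT) at model orders below $r$, and is not one at orders above $r$. They proposed using this transition to infer the order of the dynamics.

Their experiments reach beyond their theory. With singular values truncated at $10^{-8}$, a transition appears for the Van der Pol oscillator and for non-chaotic cavity flows, whose Koopman expansions need not be finite. In the cavity, it moves to higher orders as the flow becomes more complicated. This trend is recorded in [17] without an explanation. What does the transition measure when there are infinitely many modes?

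We answer this question for quasi-periodic motion. One might expect the transition to count the modes that exceed the tolerance. In general, it measures a return time instead.

**Theorem 1.1.** *Let a dictionary with Fourier coefficients $\mathbf a_k$ observe a rotation of the $s$-torus by a non-resonant vector $\omega$. Let $\Theta$ be the first model order at which mean-subtracted DMD, truncated at tolerance $\varepsilon=e^{-L}$, is not a DFT. Assume that $L$ is large and that as many delays are taken as prescribed in Section 4.*

1. *Suppose that $|\mathbf a_k|$, for $k\ne0$, lies between two decaying exponentials in $|k|$. Then, with constants independent of $\omega$,*
$$c_1\tau(c_2L)\le\Theta\le C_1\tau(C_2L),\qquad \frac1{\tau(R)}:=\frac1R\sum_{\substack{1\le q\le e^R\\ \operatorname{dist}(q\omega,\mathbb Z^s)\le1/R}}\frac1q .$$

2. *Suppose also that $\log|\mathbf a_k|=-h(k)+o(|k|)$ for a norm $h$. Then $\Theta\sim\operatorname{vol}\{h\le1\}\,L^s$ if and only if*
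$$\log\frac1{\operatorname{dist}(k\cdot\omega,\mathbb Z)}=o(|k|)\qquad\text{and}\qquad q\operatorname{dist}(q\omega,\mathbb Z^s)^{s-1}\to\infty .$$

For almost every $\omega$, the growth of $\Theta$ therefore reveals the number of independent frequencies. The Diophantine condition of KAM theory is not enough to guarantee this. For Diophantine vectors, we compute the lower growth exponent of $\Theta$ and find that it can be smaller than $s$ (Corollary 4.4).

Section 2 fixes notation. Section 3 describes the setting and earlier work. Section 4 states the results, Section 5 gives examples and Section 6 lists open questions. The proofs are in the appendices.

## 2. Notation

We write $\mathbb T=\mathbb R/\mathbb Z$ and $e(x)=e^{2\pi ix}$. On $\mathbb R^s$, $|\cdot|$ is the maximum norm and $\|x\|_{\mathbb T}$ is the distance from $x$ to $\mathbb Z^s$ in that norm. On $\mathbb C^m$, $|\cdot|$ is the Euclidean norm. The vector of ones is $\mathbf 1$, the unit mass at $x$ is $\delta_x$, and $\mathcal P_{\mathcal W}$ is the orthogonal projector onto $\mathcal W$.

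A polynomial $p(\zeta)=\sum_jp_j\zeta^j$ is identified with its coefficient vector. Its Euclidean norm $\|p\|$ and its maximum modulus $\|p\|_\infty$ on the unit circle satisfy
$$\|p\|\le\|p\|_\infty\le\sqrt{1+\deg p}\;\|p\|.$$

Throughout, $L:=\log(1/\varepsilon)$. Unnumbered positive constants $c,C$ may change from line to line.

## 3. Preliminaries

### 3.1. The Koopman operator on an invariant torus

Consider a map that is conjugate, on an invariant torus, to the rotation $x\mapsto x+\omega$ of $\mathbb T^s$. We always assume that $\omega$ is *non-resonant*: $k\cdot\omega\notin\mathbb Z$ for $k\in\mathbb Z^s\setminus\{0\}$. The Koopman eigenvalues $\lambda_k:=e(k\cdot\omega)$ are then distinct and dense in the unit circle. A dictionary of $m$ observables, evaluated along an orbit, produces snapshots
$$\mathbf z_t=\sum_{k\in\mathbb Z^s}\mathbf a_k\lambda_k^t\in\mathbb C^m,\qquad t\ge0. \tag{3.1}$$
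The initial condition affects only the phases of the Koopman modes $\mathbf a_k$.

**Definition 3.1 (Decay of the Koopman modes).** The dictionary has *two-sided decay* if there are constants $0<\rho_-\le\rho_+$ and $C$ such that
$$C^{-1}e^{-\rho_+|k|}\le|\mathbf a_k|\le Ce^{-\rho_-|k|}\qquad(k\ne0).$$
It has *regular decay* if, in addition, $\log|\mathbf a_k|=-h(k)+o(|k|)$ for a norm $h$ on $\mathbb R^s$. In that case we put $W:=\operatorname{vol}\{h\le1\}$.

The upper bound expresses analyticity. Some lower bound is needed to exclude finite expansions. Under regular decay, $(1+o(1))WL^s$ modes exceed $\varepsilon$.

### 3.2. Mean-subtracted DMD at a finite tolerance

With $d$ delays and model order $\theta$, the data form the block Hankel matrix
$$\mathbf Z=[\mathbf z_{t+j}]_{0\le t\le d,\;0\le j\le\theta}.$$
Subtract the average column from every column, and let $\mathbf X_{\rm ms}$ consist of the first $\theta$ columns of the result. The last column is then $-\mathbf X_{\rm ms}\mathbf 1$.

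Let $\sigma_1$ be the largest singular value of $\mathbf X_{\rm ms}$. Let $\mathcal N_\varepsilon$ be the span of its right singular vectors with singular values below $\varepsilon\sigma_1$, including the null-space. Regressing the last column on the others with the truncated pseudo-inverse gives the Companion model
$$\mathbf c=-\mathbf 1+\mathcal P_{\mathcal N_\varepsilon}\mathbf 1 .$$
The DMD eigenvalues are the roots of $\zeta^\theta-\sum_{j<\theta}c_j\zeta^j$. They are the $(\theta+1)$-th roots of unity other than $1$ exactly when $\mathbf c=-\mathbf 1$. This is *DMD–DFT equivalence*.

**Definition 3.2 (Relative distance to DFT and transition order).**
$$\mathcal D_\varepsilon(\theta,d):=\frac{\|\mathcal P_{\mathcal N_\varepsilon}\mathbf 1\|}{\sqrt\theta},\qquad \Theta(\varepsilon,d):=\min\{\theta\ge2:\mathcal D_\varepsilon(\theta,d)>0\}.$$

The indicator $\mathcal D_\varepsilon$ was introduced in [17] and computed there with $\varepsilon=10^{-8}$. We study its value in exact arithmetic.

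### 3.3. Earlier work on infinite expansions

A closely related quantity is the residual of Companion DMD in the limit of infinitely many delays:
$$E_n^2:=\min\Big\{\sum_k|\mathbf a_k|^2|p(\lambda_k)|^2:\ p\text{ monic of degree }n\Big\}. \tag{3.2}$$
This is the Szegő minimum, or linear prediction error, of the spectral measure; see the survey [2].

Delay-embedded DMD was placed on an ergodic footing in [1] and linked to orthogonal polynomials in [9]. Pseudospectral convergence for pure point spectrum is proved in [11]. Ruth and Bindel [15] consider filters that vanish at the leading Koopman eigenvalues. They bound the residual of an adaptive filter exponentially on analytic invariant circles, for almost every rotation number. Borichev, Kononova and Sodin [4] estimate the Szegő minimum of a discrete measure in the worst case over the positions of its atoms. They also relate its super-exponential decay to logarithmic capacity.

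Two of our tools are borrowed. Replacing a measure by unit masses to build a polynomial is classical in potential theory, and is used for the Szegő minimum in [4]. Band-limited majorants and minorants go back to Beurling and Selberg, and were applied to Vandermonde matrices in [12]. The duality between the frequencies $k\cdot\omega$ and the orbit $q\omega$ is in the spirit of Matei and Meyer's work on quasicrystals [10]. We are not aware of a published recurrence formula or arithmetic criterion of the kind proved below.

## 4. Where DMD–DFT equivalence ends

### 4.1. A recurrence law for every frequency vector

**Definition 4.1 (Logarithmic mean return time).** An integer $q\ge1$ is an *$R$-return time* if $\|q\omega\|_{\mathbb T}\le1/R$. Set
$$H(R,T):=\sum_{R\text{-return times }q\le T}\frac1q,\qquad \tau(R):=\frac R{H(R,e^R)}.$$

Over an infinite horizon, the mean gap between return times is $(R/2)^s$. The quantity $\tau(R)$ is the analogous mean over the horizon $e^R$, with logarithmic weights. Early returns can make it much smaller.

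**Theorem 4.2 (Recurrence law).** *Suppose the dictionary has two-sided decay. There are positive constants $c_1,c_2,C_1,C_2,C_3$, depending only on $s$ and $\rho_\pm$, with the following property. If $\varepsilon$ is sufficiently small and*
$$d\ge\frac2{\min\{\|k\cdot\omega\|_{\mathbb T}:0<|k|\le C_3L\}}, \tag{4.1}$$
*then*
$$\begin{aligned}2\le\theta\le c_1\tau(c_2L)&\implies\mathcal D_\varepsilon(\theta,d)=0,\\ \theta\ge C_1\tau(C_2L)&\implies\mathcal D_\varepsilon(\theta,d)\ge\varepsilon^{33}.\end{aligned}$$

*Proof.* See Appendix D. ∎

No arithmetic assumption is made beyond non-resonance. Call $\omega$ *Diophantine* if $\|k\cdot\omega\|_{\mathbb T}\ge c|k|^{-\nu}$ for some $c,\nu>0$ and all $k\neq0$. For such vectors, (4.1) asks for a number of delays that is polynomial in $L$.

### 4.2. When the transition counts Koopman modes

**Theorem 4.3 (A necessary and sufficient condition for mode counting).** *Suppose the dictionary has regular decay. The following are equivalent.*

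(a) *The frequency vector satisfies*
$$\log\frac1{\|k\cdot\omega\|_{\mathbb T}}=o(|k|)\quad\text{as }|k|\to\infty, \tag{4.2}$$
$$q\,\|q\omega\|_{\mathbb T}^{\,s-1}\to\infty\quad\text{as }q\to\infty. \tag{4.3}$$

(b) *Early returns are negligible:*
$$\lim_{\gamma\downarrow0}\ \limsup_{R\to\infty}\ R^{s-1}H(R,e^{\gamma R})=0.$$

(c) *For each $\eta\in(0,1)$, all sufficiently small $\varepsilon$ and all $d\ge WL^s$,*
$$\begin{aligned}2\le\theta\le(1-\eta)WL^s&\implies\mathcal D_\varepsilon(\theta,d)=0,\\ \theta\ge(1+\eta)WL^s&\implies\mathcal D_\varepsilon(\theta,d)\ge\varepsilon^\eta.\end{aligned}$$

(d) *The residual (3.2) satisfies $\log(1/E_n)\sim(n/W)^{1/s}$.*

*If these fail, there are $\eta>0$, $d_0$ and a sequence $\varepsilon\to0$ along which $\Theta(\varepsilon,d)\le(1-\eta)WL^s$ for every $d\ge d_0$.*

*Proof.* See Appendices B.2 and E. ∎

In (c), the indicator jumps to a value far above the tolerance. The statement also has no upper limit on $d$, so extra delays neither move the step to leading order nor erase it. Condition (4.3) is automatic for $s=1$.

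### 4.3. Diophantine tori that appear to have fewer frequencies

Let $\xi(\omega)$ be the supremum of those $\xi$ for which $\|q\omega\|_{\mathbb T}\le q^{-\xi}$ has infinitely many solutions.

**Corollary 4.4.** *Suppose the dictionary has two-sided decay, $\omega$ is Diophantine and $d=d(\varepsilon)$ satisfies (4.1). Then*
$$\liminf_{\varepsilon\to0}\frac{\log\Theta(\varepsilon,d)}{\log L}=\min\Big\{s,\ 1+\frac1{\xi(\omega)}\Big\}.$$
*Almost every $\omega$ satisfies condition (a). For $s\ge2$, the non-resonant vectors that violate it form a set of Hausdorff dimension $s-1/s$. This set contains Diophantine vectors with $1+1/\xi(\omega)<s$.*

*Proof.* See Appendix F.1. ∎

### 4.4. Forecasts and transients

In [17], DMD–DFT equivalence is read as a warning of insufficient data. In our setting, the corresponding limit on forecasting applies to every algorithm, even one that knows $\omega$.

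**Corollary 4.5.** *Assume the hypotheses of Theorem 4.2, or those of Theorem 4.3 together with (a). Let $\varepsilon$ be sufficiently small.*

1. *Suppose $\theta$ is in the range where the theorem gives $\mathcal D_\varepsilon=0$. Then there is a second dictionary, with $|\mathbf a_k'-\mathbf a_k|\le|\mathbf a_k|/2$ for $k\ne0$, such that $\mathbf z_t'=\mathbf z_t$ for $0\le t<\theta$ and $|\mathbf z_\theta'-\mathbf z_\theta|=\varepsilon$.*
2. *Suppose $\theta$ is in the range where it gives $\mathcal D_\varepsilon>0$. Then one linear recurrence predicts every snapshot from its $\theta$ predecessors with error at most $\varepsilon$.*

**Corollary 4.6.** *Suppose $s\ge2$, the dictionary has regular decay and (a) holds. Then (c) remains true when a transient of size $O(e^{-\sigma t})$, with $\sigma>0$, is added to (3.1).*

*Proofs.* See Appendices F.2 and F.3. ∎

## 5. Examples

**Explicit constants.** A product of Poisson kernels has $|\mathbf a_k|=\exp(-\sum_i\rho_i|k_i|)$. Under condition (a), its transition occurs at
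$$\Theta\sim\frac{2^s}{s!\,\rho_1\cdots\rho_s}L^s.$$
Doubling the number of retained digits asymptotically doubles $\Theta$ on an invariant circle and quadruples it on a two-torus.

**Random observables.** Let $\mathbf a_k=e^{-h(k)}\mathbf g_k$, with independent standard complex Gaussian vectors $\mathbf g_k$. The Borel–Cantelli lemma gives $\log|\mathbf g_k|=O(\log|k|)$ almost surely, so the decay is regular.

**A nearly periodic orbit.** Suppose $q\le e^{R/2}$ and $\|q\omega\|_{\mathbb T}\le e^{-R}/R$. Every multiple of $q$ up to $e^R$ is then an $R$-return time. Hence $H(R,e^R)\ge(R-\log q)/q$ and $\tau(R)\le2q$. For large $R$, Theorem 4.2 gives $\Theta=O(q)$ at $L=R/C_2$, whatever the dimension of the torus.

## 6. Conclusions and Future Work

On a quasi-periodic torus, under two-sided decay and with enough delays, the end of DMD–DFT equivalence measures a logarithmic mean return time. Under regular decay, it counts the Koopman modes above the tolerance exactly when (4.2) and (4.3) hold.

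This gives a mechanism by which additional frequencies postpone the transition. The results are asymptotic, and we have not tested them against the flows in [17]. Definition 3.1 also excludes dictionaries whose symmetries make some modes vanish.

Three questions remain. We do not know the sharp constants when (a) fails, nor the true height of the step in that regime. The blurring by large delays that [17] observed for decaying linear systems is not explained here. Finally, mean return times make sense on chaotic attractors, and it would be interesting to know whether they govern an analogous transition there.

## Appendix A. Polynomials control the distance to DFT

For $\deg p\le\theta$, block $t$ of $\mathbf Zp$ is
$$(p\star\mathbf z)_t:=\sum_jp_j\mathbf z_{t+j}=\sum_k\mathbf a_kp(\lambda_k)\lambda_k^t .$$

**Lemma A.1.** *There are constants $c_0\in(0,1]$, $C_0$ and $d_0$, depending only on the sequence $(\mathbf z_t)$, such that the following hold for $\theta\ge2$ and $d\ge d_0$.*

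1. *If $\|\mathbf Zp\|\ge C_0\theta\varepsilon\sqrt{d+1}\,\|p\|$ whenever $\deg p\le\theta$ and $p(1)=0$, then $\mathcal D_\varepsilon(\theta,d)=0$.*
2. *If $p$ is monic, $\deg p\le\theta$, $p(1)=0$ and $\sup_{t\ge0}|(p\star\mathbf z)_t|\le c_0\varepsilon$, then $\mathcal D_\varepsilon(\theta,d)\ge1/(2\|p\|)$.*

*Proof.* Let $J=1+\zeta+\dots+\zeta^\theta$. For $\deg v<\theta$,
$$\mathbf X_{\rm ms}v=\mathbf Zp,\qquad p=v-\frac{v(1)}{\theta+1}J,\qquad p(1)=0.$$

*Part 1.* Since $v=p-p_\theta J$, we have $\|v\|\le(1+\sqrt{\theta+1})\|p\|$. Also $\|p\|\le\|v\|$, so $\sigma_1\le\sqrt{(\theta+1)(d+1)}\sup_t|\mathbf z_t|$. With $C_0=3\sup_t|\mathbf z_t|$, the hypothesis gives $\|\mathbf X_{\rm ms}v\|\ge\varepsilon\sigma_1\|v\|$. Thus $\mathcal N_\varepsilon=\{0\}$.

*Part 2.* The time average of $|\mathbf z_{t+1}-\mathbf z_t|^2$ converges to $\sum_k|\mathbf a_k|^2|\lambda_k-1|^2>0$. Testing with $v=\zeta-1$ therefore gives $\sigma_1\ge c_0\sqrt{d+1}$ for $d\ge d_0$.

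Multiply the given $p$ by a power of $\zeta$ so that its degree is $\theta$, and put $v=p-J$. Then $\|\mathbf X_{\rm ms}v\|=\|\mathbf Zp\|\le\varepsilon\sigma_1$. The component of $v$ orthogonal to $\mathcal N_\varepsilon$ consequently has norm at most $1$. As $v(1)=-(\theta+1)$,
$$\|v\|\,\|\mathcal P_{\mathcal N_\varepsilon}\mathbf 1\|\ge\theta+1-\sqrt\theta\ge\frac{\theta+1}2 .$$
Finally, $\|v\|^2=\|p\|^2+\theta+1\le(\theta+2)\|p\|^2$ and $\theta(\theta+2)\le(\theta+1)^2$. ∎

## Appendix B. Counting return times

### B.1. The horizon matters only up to constants

For $R>2$, let $N(t)$ count the $R$-return times up to $t$, and let $Q(R)$ be the first of them. Define
$$S(R,y):=\sum_{R\text{-return times }q}\frac{e^{-qy}}q .$$
Partial summation gives
$$H(R,T)=\int_1^T\frac{N(t)}{t^2}\,dt+\frac{N(T)}T\le2\int_1^{2T}\frac{N(t)}{t^2}\,dt. \tag{B.1}$$

**Lemma B.1.** *Fix $K\ge1$. For large $R$, the following hold with constants depending only on $s$ and $K$.*

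1. *$e^{-1}H(R,T)\le S(R,1/T)\le CH(R,T)$ for $T\ge\lceil R\rceil^s$. Here $C$ depends only on $s$.*
2. *$cR/\tau(R)\le S(R,y)\le CR/\tau(R)$ for $e^{-KR}\le y\le e^{-R/K}$.*
3. *$1/2\le\tau(R)\le CR^s$.*

*Proof.* Sort return times by the orthant of $[-1/R,1/R]^s$ that contains $q\omega$ modulo $\mathbb Z^s$. Two return times in the same orthant differ by a return time. Hence
$$\text{an interval of length }t\text{ contains at most }2^s(1+N(t))\text{ return times.} \tag{B.2}$$
Partitioning $\mathbb T^s$ into $\lceil R\rceil^s$ cubes and applying the pigeonhole principle gives $1+N(t)>t/\lceil R\rceil^s$. Together, these facts imply
$$\frac1{2\lceil R\rceil^s}\le\frac{N(t')}{t'}\le2^{s+2}\frac{N(t)}t\qquad(t'\ge t\ge\lceil R\rceil^s). \tag{B.3}$$

The lower bound in part 1 is immediate. For the upper bound, split the times $q>T$ into blocks of length $T$. By (B.2), they contribute at most $CN(T)/T\le CH(R,T)$.

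For part 2, put $T=e^{R/K}$. By (B.1) and (B.3),
$$H(R,e^{KR})\le H(R,T)+CR\,\frac{N(T)}T,\qquad H(R,T)\ge\int_{\sqrt T}^T\frac{N(t)}{t^2}\,dt\ge cR\,\frac{N(T)}T .$$
So all horizons between $e^{R/K}$ and $e^{KR}$ give comparable sums, and part 1 applies.

The last inequality with $K=1$, combined with (B.3), gives $H(R,e^R)\ge cR^{1-s}$. Also $H(R,e^R)\le1+R$. This proves part 3. ∎

### B.2. Conditions (a) and (b) of Theorem 4.3 are equivalent

Note first that (4.3) is equivalent to $Q(R)/R^{s-1}\to\infty$. One direction follows by taking $q=Q(R)$, which tends to infinity. The other follows by taking $R=1/\|q\omega\|_{\mathbb T}$ along a sequence that violates (4.3).

**(b) implies (a).** Since $Q(R)\le\lceil R\rceil^s$, we have $H(R,e^{\gamma R})\ge1/Q(R)$ for large $R$. So (b) implies (4.3).

Suppose (4.2) fails, so that $\|k\cdot\omega\|_{\mathbb T}\le e^{-a|k|}$ for some $a>0$ and infinitely many $k$. Given $\gamma>0$, set $R=a|k|/\gamma$. For $0\le q\le e^{\gamma R}/R$, the point $q\omega$ lies in $\{x:\|k\cdot x\|_{\mathbb T}\le1/R\}$.

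This set meets at most $C|k|R^{s-1}$ cubes of the grid of side $1/\lceil R\rceil$, where $C=C(s)$. Indeed, it meets at most $C|k|$ cubes in each column parallel to a coordinate axis for which $|k_i|=|k|$. The pigeonhole principle gives
$$1+N(t)\ge\frac t{C|k|R^{s-1}}\qquad(t\le e^{\gamma R}/R).$$
Integrate over $t\ge\lceil R\rceil^s$, where $N(t)\ge1$, to get
$$R^{s-1}H(R,e^{\gamma R})\ge\frac{\gamma R-O(\log R)}{2C|k|}\longrightarrow\frac a{2C}.$$
The limit does not depend on $\gamma$, so (b) fails.

**(a) implies (b).** Consider the lattice of covolume one and the boxes
$$\mathcal L=\{(q,q\omega-j):q\in\mathbb Z,\ j\in\mathbb Z^s\},\qquad K_t=[-t,t]\times[-1/R,1/R]^s\quad(t\ge1).$$
The box $K_t$ contains $1+2N(t)$ lattice points. Let $r$ be the dimension of their span.

We use Blichfeldt's bound [3]: an $r$-dimensional convex body that contains $r+1$ affinely independent points of a lattice of rank $r$ contains at most $C_r\cdot\text{volume}/\text{covolume}$ of its points. Split the last integral in (B.1), with $T=e^{\gamma R}$, according to $r$. The case $r=0$ contributes nothing.

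*Case I: $r=s+1$.* Here $N(t)\le CtR^{-s}$. The contribution is at most $C(\gamma R+1)R^{-s}$.

*Case II: $1\le r\le s-1$.* Put
$$T_0=R^{s-1}\inf_{R'\ge R}\frac{Q(R')}{(R')^{s-1}}.$$
Then $T_0/R^{s-1}\to\infty$ and $t\ge Q(R)\ge T_0$. Let $u=2(t/T_0)^{1/s}$. Since $Q(uR)\ge T_0u^{s-1}>t/u$, the box $K_t/u$ contains no non-zero lattice point. The lattice translates of $K_t/(2u)$ are therefore disjoint. Comparing volumes within the span gives
$$N(t)\le(2u+1)^r\le C(t/T_0)^{(s-1)/s}.$$
The contribution is at most $C/T_0=o(R^{1-s})$.

*Case III: $r=s$.* The boxes are nested, so all such $t$ give the same hyperplane. It is orthogonal to a primitive vector $(l-k\cdot\omega,k)$ of the dual lattice. We have $k\ne0$, because the hyperplane contains a point with $q\neq0$. The covolume of $\mathcal L$ within the hyperplane equals the Euclidean length of this vector, which is at least $|k|$.

Orthogonality forces the lattice points of $K_t$ to satisfy
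$$|q|\le t_k:=\frac{s|k|}{R\,\|k\cdot\omega\|_{\mathbb T}}.$$
In particular $t_k\ge1$, which forces $|k|\to\infty$ as $R\to\infty$. A hyperplane section of $K_t$ has volume at most $CtR^{1-s}$. Hence
$$N(t)\le C\min(t,t_k)\,R^{1-s}/|k|.$$
The contribution is at most $CR^{1-s}(1+\log t_k)/|k|$, which is $o(R^{1-s})$ by (4.2).

Altogether, $\limsup_RR^{s-1}H(R,e^{\gamma R})\le C\gamma$. ∎

## Appendix C. From return times to polynomials

For $0<y\le1/2$, define the regularized logarithmic kernel
$$\ell_y(x):=\tfrac12\log\big(4\sinh^2(y/2)+4\sin^2\pi x\big)=\frac y2-\sum_{q\ge1}\frac{e^{-qy}}q\cos2\pi qx. \tag{C.1}$$
It equals $\log|e^{y/2}-e^{-y/2}e(x)|$, increases with $y$ and dominates $\ell_0(x):=\log|1-e(x)|$. Moreover, $\log y\le\ell_y\le1$ and $\ell_y(0)\le0$. The *potential* of a finite signed measure $\mu$ on $\mathbb T$ is $\Phi^y_\mu:=\ell_y*\mu$.

### C.1. Band-limited weights see only return times

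Call a continuous function $F:\mathbb R^s\to\mathbb R$ a *weight of bandwidth $A$* if $|F(x)|\le C(1+|x|)^{-s-1}$ and $\widehat F$ is supported in $[-A,A]^s$.

We fix an even Schwartz weight $\varphi\ge0$ of bandwidth $1$ such that $\int\varphi=1$, $\widehat\varphi\ge0$, and $\widehat\varphi>0$ on $[-\frac12,\frac12]^s$. To obtain one, let $\widehat\varphi$ be a multiple of $g*g$, where $g$ is smooth, even, positive in $(-\frac12,\frac12)^s$ and zero elsewhere.

**Lemma C.1.** *For every convex body $\mathcal B\subset\mathbb R^s$ and $\eta>0$, there are weights $F^-\le1_{\mathcal B}\le F^+$ whose integrals are within $\eta$ of $\operatorname{vol}\mathcal B$.*

*Proof.* Choose continuous, compactly supported $f^-\le1_{\mathcal B}\le f^+$ with integrals within $\eta/2$ of $\operatorname{vol}\mathcal B$. Let $\varrho(x)=(1+|x|)^{-s-1}$ and $\varphi_A(x)=A^s\varphi(Ax)$. The weight $\varphi*\varrho$ is bounded below by $c\varrho$. Uniform continuity of $f^\pm$ and rapid decay of $\varphi$ give
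$$\sup|f^\pm*\varphi_A-f^\pm|/\varrho\to0\qquad(A\to\infty).$$
Take $F^\pm=f^\pm*\varphi_A\pm\eta'\,\varphi*\varrho$, choosing first $\eta'$ small and then $A$ large. ∎

For a weight $F$ of bandwidth $A$ and for $R>2A$, put
$$\nu_{F,R}:=\sum_kF(k/R)\,\delta_{k\cdot\omega}.$$
By Poisson summation,
$$\widehat\nu_{F,R}(q)=R^s\sum_{j\in\mathbb Z^s}\widehat F\big(R(j+q\omega)\big). \tag{C.2}$$
At most one term is non-zero, and none is unless $\|q\omega\|_{\mathbb T}\le A/R$. Therefore
$$\nu_{F,R}(\mathbb T)=R^s\!\int F,\qquad \sup\big|\Phi^y_{\nu_{F,R}}\big|\le\|F\|_{L^1}R^s\big(y+S(R/A,y)\big). \tag{C.3}$$

### C.2. Replacing a measure by unit masses

**Lemma C.2.** *Let $\mu\ge0$ have mass $M$. There are $\lfloor M\rfloor$ points $u_j$ such that*
$$\Big|\sum_j\ell_y(x-u_j)-\Phi^y_\mu(x)\Big|\le8\log(1/y)\qquad\text{for all }x.$$
*Suppose also that $\mu$ has finite support and gives mass at most $1$ to every closed arc of length $\Delta$. Then the $u_j$ lie in the support and are $\Delta$-separated.*

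*Proof.* Regard $\mu$ as a measure on $[0,1)$, and let $u_j=\min\{u\in[0,1]:\mu([0,u])\ge j\}$. The distribution functions of $\mu$ and $\sum_j\delta_{u_j}$ differ by at most $1$. Integration by parts bounds the error by
$$\sup|\ell_y|+\operatorname{Var}\ell_y\le3\big(1+\log(1/y)\big)\le8\log(1/y).$$
If the support is finite, each $u_j$ is an atom and $\mu([0,u_j))<j$. The closed arc between any two cyclically consecutive points then has mass greater than $1$. ∎

### C.3. A bounded potential gives sampling and interpolation

**Lemma C.3.** *Let $\mu=\mu_+-\mu_-$ be the Jordan decomposition of a finite signed measure. Let $M=\mu_+(\mathbb T)\ge1$, $0<\Delta\le1/2$ and $0<y\le\Delta/M$. Suppose $|\Phi^y_\mu|\le B$, and put $\Gamma=e^{2B}y^{-36}$.*

1. *Suppose $\mu_+$ has finite support and gives mass at most $1$ to every closed arc of length $\Delta$. Then*
$$\deg p\le\mu(\mathbb T)-2\implies\|p\|_\infty\le\Gamma\max_{u\in\operatorname{supp}\mu_+}|p(e(u))|.$$
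2. *Suppose $\mu\ge\sum_j\delta_{u_j}$, where the $u_j$ are $\Delta$-separated. Then there is a monic $G$ that vanishes at every $e(u_j)$, and there are polynomials $G_j$ with $G_j(e(u_i))=\delta_{ij}$. All of them have degree at most $M$ and maximum modulus at most $\Gamma$.*

*Proof.* Let $u_j$ be at most $M$ points that are $\Delta$-separated. Write $\zeta_j=e(u_j)$ and $P=\prod_j(\zeta-\zeta_j)$. For $\zeta=e(x)$,
$$\log\Big|\frac{P(\zeta)}{\zeta-\zeta_j}\Big|\le\sum_i\ell_y(x-u_i)+\log\frac1y,\qquad \log|P'(\zeta_j)|\ge\sum_i\ell_y(u_j-u_i)-1. \tag{C.4}$$
The second inequality uses $\ell_y(0)\le0$, together with $\ell_y-\ell_0\le y^2/(8\Delta^2)$ at distance at least $\Delta$ from $0$.

For any further points $u_i'$, the polynomial $\widetilde P=\prod_i(\zeta-e^{-y}e(u_i'))$ satisfies
$$\log|\widetilde P(e(x))|=\sum_i\ell_y(x-u_i')-\tfrac y2\deg\widetilde P. \tag{C.5}$$

*Part 1.* Apply Lemma C.2 to obtain the $u_j$ from $\mu_+$ and the $u_i'$ from $\mu_-$. Then $\deg(p\widetilde P)<\deg P$. Lagrange interpolation of $p\widetilde P$ gives
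$$p(\zeta)=\sum_jp(\zeta_j)\,\frac{P(\zeta)}{(\zeta-\zeta_j)\widetilde P(\zeta)}\,\frac{\widetilde P(\zeta_j)}{P'(\zeta_j)}.$$
By (C.4), (C.5) and Lemma C.2, the logarithm of the modulus of the factor multiplying $p(\zeta_j)$ is at most
$$\Phi^y_\mu(x)-\Phi^y_\mu(u_j)+33\log(1/y)+1.$$
There are at most $M\le1/y$ terms, and $e\le y^{-2}$.

*Part 2.* Obtain the $u_i'$ from the positive measure $\mu-\sum_j\delta_{u_j}$. Set
$$G=P\widetilde P,\qquad G_j=\frac G{(\zeta-\zeta_j)G'(\zeta_j)}.$$
The same estimates give $\|G\|_\infty\le e^By^{-8}$ and $\|G_j\|_\infty\le e^{2B+1}y^{-17}$. ∎

## Appendix D. Proof of Theorem 4.2

The right side of (4.1) tends to infinity with $L$, so we may assume $d\ge d_0$.

### D.1. Equivalence below the mean return time

**Step 1: A sampling inequality.** Use Lemma C.1 to fix weights $F^-\le1_{[-1,1]^s}\le F^+$, of bandwidth $A\ge1$, with $\int F^-\ge1$. For large $R$ and a small constant $c_1$, put
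$$\kappa=2c_1\tau(R/A)R^{-s},\qquad \mu=\kappa\nu_{F^-,R},\qquad \mu'=\kappa\nu_{F^+,R}.$$
Then $\mu_+\le\mu'$, and $\mu_+$ is supported on $\{k\cdot\omega:|k|\le R\}$. By (C.3) and Lemma B.1,
$$|\Phi^y_\mu|,\ |\Phi^y_{\mu'}|\le Cc_1R\qquad(e^{-2R}\le y\le e^{-R/2}),$$
where $C$ depends only on $s$.

Let $I$ be an arc of length $\Delta=e^{-R}$ centred at $x$. The function $\ell_{\sqrt\Delta}(x-\cdot)-\ell_\Delta(x-\cdot)$ is non-negative everywhere, and is at least $R/2-\log4\ge R/4$ on $I$. Integrating it against $\mu'$ gives $\mu'(I)\le8Cc_1$. Choose $c_1=1/(8C)$.

The mass of $\mu_+$ is $O(R^s)$. So part 1 of Lemma C.3 applies with $y=e^{-2R}$ and $B=R$. If $2\le\theta\le c_1\tau(R/A)$, then $\mu(\mathbb T)\ge2\theta\ge\theta+2$. Hence
$$\deg p\le\theta\implies\|p\|_\infty\le e^{74R}\max_{|k|\le R}|p(\lambda_k)|. \tag{D.1}$$

**Step 2: Passing to the data matrix.** Take $R=L/(2(75+\rho_+))$, and define $c_2$ by $c_2L=R/A$. Let $\deg p\le\theta$, $p(1)=0$ and $\|p\|=1$. By (D.1), some $k$ with $0<|k|\le R$ has $|\mathbf a_k||p(\lambda_k)|\ge\varepsilon^{1/2}$.

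Choose $K\ge1$, depending only on $\rho_-$, so that $\sum_{|k|>KL}|\mathbf a_k|\le\varepsilon$ for small $\varepsilon$. Put $C_3=2K$. The Montgomery–Vaughan inequality [13] gives, for points $x_i$ that are $\Delta'$-separated in $\mathbb T$,
$$\sum_{t=0}^d\Big|\sum_ib_ie(tx_i)\Big|^2\ge\Big(d+1-\frac1{\Delta'}\Big)\sum_i|b_i|^2 .$$
Apply it componentwise to the modes with $|k|\le KL$. By (4.1),
$$\frac{\|\mathbf Zp\|}{\sqrt{d+1}}\ge\sqrt{\varepsilon/2}-\varepsilon\sqrt{\theta+1}.$$
Since $\theta=O(L^s)$, the right side exceeds $C_0\theta\varepsilon$ for small $\varepsilon$. Lemma A.1 gives $\mathcal D_\varepsilon=0$.

### D.2. Non-equivalence above the mean return time

Now let $R=KL$, where $K=K(s,\rho_-)\ge1$ is chosen so that, for small $\varepsilon$,
$$\sum_{|k|>R/(6s)}|\mathbf a_k|\le\varepsilon^{34}.$$
Consider the probability measure $\nu=R^{-s}\nu_{\varphi,R}$. By (C.2), its Fourier coefficients $b_q$, for $q\ge1$, are non-negative. They vanish unless $q$ is an $R$-return time, and are at least $c$ when $q$ is a $2R$-return time. Lemma B.1 yields
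$$\Sigma:=\sum_{q\ge1}\frac{b_qe^{-q\varepsilon}}q\ge cS(2R,\varepsilon)\ge\frac{cL}{\tau(2KL)}.$$

By (C.1), $\Phi^\varepsilon_\nu\le\varepsilon/2+\Sigma$ everywhere. If $|k|\le R/(6s)$ and $b_q\ne0$, then $\|qk\cdot\omega\|_{\mathbb T}\le1/6$, so $\cos(2\pi qk\cdot\omega)\ge1/2$. For these $k$,
$$\Phi^\varepsilon_\nu(k\cdot\omega)\le\varepsilon/2-\Sigma/2 .$$

Put $M=24L/\Sigma$. Then $M\le C\tau(2KL)=O(L^s)$, so $M\varepsilon\le1$. Apply Lemma C.2 to $M\nu$ with $y=\varepsilon$, and let $P=\prod_j(\zeta-e(u_j))$. Since $\ell_0\le\ell_\varepsilon$,
$$\log\|P\|_\infty\le1+32L,\qquad \log|P(\lambda_k)|\le1-4L\quad\big(|k|\le R/(6s)\big).$$

The monic polynomial $p=(\zeta-1)P$ thus satisfies $\sum_k|\mathbf a_k||p(\lambda_k)|=O(\varepsilon^2)$. Because $\tau\ge1/2$, we can choose $C_1$ so that $\max(2,\deg p)\le C_1\tau(C_2L)$, where $C_2=2K$. For every $\theta\ge C_1\tau(C_2L)$, Lemma A.1 gives
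$$\mathcal D_\varepsilon(\theta,d)\ge\frac1{2\|p\|}\ge\varepsilon^{33}.\qquad∎$$

## Appendix E. Proof of Theorem 4.3

Appendix B.2 shows that (a) and (b) are equivalent. We prove that they imply (c) and (d), and that the failure of (b) makes both (c) and (d) fail.

Write $\Lambda_R=\{k\in\mathbb Z^s:h(k)\le R\}$. Regular decay gives
$$\sum_{k\notin\Lambda_R}|\mathbf a_k|\le e^{-R+o(R)},\qquad \min_{k\in\Lambda_R\setminus\{0\}}|\mathbf a_k|\ge e^{-R-o(R)}. \tag{E.1}$$

### E.1. Sampling and interpolation at the critical degree

**Proposition E.1.** *Assume (a). There is a function $\eta_R\to0$ such that the following hold for large $R$.*

1. *If $\deg p\le(1-\eta_R)WR^s$, then $\|p\|_\infty\le e^{\eta_RR}\max_{k\in\Lambda_R}|p(\lambda_k)|$.*
2. *There is a monic $G$ with $G(\lambda_k)=0$ for $k\in\Lambda_R$. There are also polynomials $G_k$ with $G_k(\lambda_l)=\delta_{kl}$ for $k,l\in\Lambda_R$. All of them have degree at most $(1+\eta_R)WR^s$ and maximum modulus at most $e^{\eta_RR}$.*

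*Proof.* It suffices to prove this with an arbitrary fixed $\eta\in(0,1)$ in place of $\eta_R$. Choose weights $F^-\le1_{\{h\le1\}}\le F^+$, of bandwidth $A$, whose integrals are within $\eta W/2$ of $W$.

Let $\Delta$ be half the least distance between the points $k\cdot\omega$, $k\in\Lambda_R$. By (4.2), $\Delta=e^{-o(R)}$. So for fixed $\gamma>0$ and large $R$, the choice $y=e^{-\gamma R}$ is allowed in Lemma C.3 for both measures $\nu_{F^\pm,R}$. By (C.3) and Lemma B.1, their potentials are bounded by
$$B=CR^s\big(y+H(R/A,e^{\gamma R})\big),$$
with $C$ independent of $\gamma$. By (b), $\limsup_RB/R\to0$ as $\gamma\to0$. Hence $e^{2B}y^{-36}\le e^{\eta R}$ for a sufficiently small $\gamma$ and all large $R$.

The positive part of $\nu_{F^-,R}$ is supported on the points indexed by $\Lambda_R$, and its atoms have mass at most $1$. Part 1 of Lemma C.3 gives the first assertion. Since $\nu_{F^+,R}\ge\sum_{k\in\Lambda_R}\delta_{k\cdot\omega}$, part 2 gives the second. ∎

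### E.2. The arithmetic conditions are sufficient

**Large model orders.** Choose $\alpha$ with $1<\alpha^s<1+\eta$, and take $G$ at scale $R=\alpha L$. Its degree is at most $(1+\eta)WL^s$ for small $\varepsilon$, and $G(1)=0$. By (E.1),
$$\sup_t|(G\star\mathbf z)_t|\le e^{-\alpha L+o(L)}\le c_0\varepsilon .$$
Lemma A.1 gives $\mathcal D_\varepsilon\ge e^{-o(L)}\ge\varepsilon^\eta$ for all $\theta\ge(1+\eta)WL^s$ and $d\ge d_0$.

**Small model orders.** Choose $1-\eta<\alpha_1^s<\alpha_2^s<1$. Let $\deg p\le\theta\le(1-\eta)WL^s$, with $p(1)=0$ and $\|p\|=1$. Proposition E.1 and (E.1) provide $k\in\Lambda_{\alpha_1L}\setminus\{0\}$ such that
$$|\mathbf a_k||p(\lambda_k)|\ge e^{-\alpha_1L-o(L)}.$$

Let $g=G_k$ be the polynomial at scale $\alpha_2L$. Its degree $n$ is at most $WL^s\le d$. Uniformly in $t\ge0$,
$$\sum_{j=0}^ng_j(p\star\mathbf z)_{t+j}=\sum_l\mathbf a_lp(\lambda_l)g(\lambda_l)\lambda_l^t=\mathbf a_kp(\lambda_k)\lambda_k^t+O\big(e^{-\alpha_2L+o(L)}\big).$$
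Since $\|g\|\le e^{o(L)}$, the Cauchy–Schwarz inequality gives
$$\sum_{j=0}^n|(p\star\mathbf z)_{t+j}|^2\ge e^{-2\alpha_1L-o(L)}. \tag{E.2}$$

The range $0,\dots,d$ contains at least $(d+1)/(2n+2)$ disjoint windows of length $n+1$. Summing over them gives $\|\mathbf Zp\|\ge\sqrt{d+1}\,e^{-\alpha_1L-o(L)}$, uniformly in $p$ and $d$. As $\alpha_1<1$, Lemma A.1 gives $\mathcal D_\varepsilon=0$. This proves (c).

**The residual.** Multiplying $G$ by a power of $\zeta$ shows that $E_n\le e^{-R+o(R)}$ when $n\ge(1+\eta_R)WR^s$. Conversely, let $p$ be monic of degree $n\le(1-\eta_R)WR^s-1$. Apply the sampling inequality to $(\zeta-1)p$, whose maximum modulus is at least $1$. With (E.1), this gives $E_n\ge e^{-R-o(R)}$. This proves (d).

### E.3. The arithmetic conditions are necessary

Suppose (b) fails. By monotonicity in $\gamma$, there is $\beta>0$ such that, for every $\gamma>0$,
$$H(R,e^{\gamma R})\ge\beta R^{1-s}\quad\text{for arbitrarily large }R. \tag{E.3}$$

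**Step 1: A determinant identity.** Put $w_0=1+|\mathbf a_0|$, and $w_k=(1+|k|)^s|\mathbf a_k|$ for $k\ne0$. Define $\widetilde E_j\ge E_j$ by (3.2) with $w_k$ in place of $|\mathbf a_k|$. Compute the Gram determinant of $1,\zeta,\dots,\zeta^{n-1}$ once by Gram–Schmidt and once by the Cauchy–Binet formula:
$$\prod_{j<n}\widetilde E_j^{\,2}=\sum_{\substack{\Omega\subset\mathbb Z^s\\ \#\Omega=n}}e^{V(\Omega)}\prod_{k\in\Omega}w_k^2,\qquad V(\Omega):=\sum_{\substack{k,l\in\Omega\\k\ne l}}\log|\lambda_k-\lambda_l|. \tag{E.4}$$
By (C.1) and $\ell_0\le\ell_y$,
$$V(\Omega)\le\frac{n^2y}2+n\log\frac1y-\sum_{q\ge1}\frac{e^{-qy}}q\Big|\sum_{k\in\Omega}\lambda_k^q\Big|^2. \tag{E.5}$$

**Step 2: Early returns shrink the determinant.** Choose $c_h$ so that $\sum_i|k_i|\le c_hh(k)$. Set
$$\alpha=\frac1{8\pi c_h},\qquad n=\lfloor W(\alpha R)^s\rfloor,\qquad M_n=\frac s{s+1}\,\alpha nR,\qquad h(\Omega)=\sum_{k\in\Omega}h(k).$$
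The $j$-th smallest value of $h$ on $\mathbb Z^s$ is asymptotic to $(j/W)^{1/s}$. Therefore
$$\sum_{j<n}(j/W)^{1/s}=(1+o(1))M_n,\qquad h(\Omega)\ge(1-o(1))M_n. \tag{E.6}$$

The ratio of $n^2\beta R^{1-s}/(4e)$ to $M_n$ has a positive limit. Fix $b\in(0,1/2]$ so that this ratio eventually exceeds $3b$. Put $\gamma=b\alpha s/(s+1)$ and $y=e^{-\gamma R}$, so that $n\log(1/y)=bM_n$. Let $R\to\infty$ along (E.3).

For every $\Omega$, (E.5) gives $V(\Omega)\le bM_n+1$. Suppose in addition that $h(\Omega)\le2M_n$. Each $R$-return time $q$ then satisfies
$$\sum_{k\in\Omega}|\lambda_k^q-1|\le\frac{2\pi c_h}R\,h(\Omega)\le\frac n2 .$$
The series in (E.5) is thus at least $n^2H(R,1/y)/(4e)\ge3bM_n$. In this case $V(\Omega)\le-2bM_n+1$.

Take $\eta'=b/8$. Regular decay gives $w_k\le Ce^{-(1-\eta')h(k)}$. Considering separately $h(\Omega)\le2M_n$ and $h(\Omega)>2M_n$, we find
$$V(\Omega)-2(1-2\eta')h(\Omega)\le-\big(2+\tfrac32b-o(1)\big)M_n .$$
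Moreover, $C^{2n}=e^{o(M_n)}$ and
$$\sum_\Omega e^{-2\eta'h(\Omega)}\le\prod_k\big(1+e^{-2\eta'h(k)}\big)<\infty .$$
Substituting into (E.4) gives $\sum_{j<n}\log(1/\widetilde E_j)\ge(1+b/2)M_n$ for arbitrarily large $n$.

**Step 3: An early transition.** Comparison with (E.6) yields $b'>0$ and infinitely many $j$ with
$$\widetilde E_j\le\exp\big(-(1+2b')(j/W)^{1/s}\big).$$
Hence (d) fails.

For such $j$, put $L=(1+b')(j/W)^{1/s}$. Let $p$ be $\zeta-1$ times the polynomial that attains $\widetilde E_j$. Since $\sum_k(1+|k|)^{-2s}<\infty$, the Cauchy–Schwarz inequality gives, for large $j$,
$$\sum_k|\mathbf a_k||p(\lambda_k)|\le C\widetilde E_j\le c_0\varepsilon .$$
By Lemma A.1, for every $d\ge d_0$,
$$\Theta(\varepsilon,d)\le j+1=(1+b')^{-s}WL^s+1 .$$
So (c) fails, and the last assertion of the theorem follows. ∎

## Appendix F. Proofs of the corollaries

### F.1. Proof of Corollary 4.4

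Let $\omega$ be Diophantine with exponent $\nu$. Apply (B.2) to intervals of length $Q(R)/2$. Since $N(t)=0$ for $t<Q(R)$, this gives $N(t)\le Ct/Q(R)$ for all $t$.

For large $t$, we use the weight $F^+$ of Appendix D.1. Its periodization $\sum_jF^+(R(x+j))$ majorizes the indicator of $\{\|x\|_{\mathbb T}\le1/R\}$ and has Fourier coefficients $R^{-s}\widehat{F^+}(k/R)$. Summing along the orbit gives
$$N(t)\le CR^{-s}\Big(t+\sum_{0<|k|\le AR}\frac1{\|k\cdot\omega\|_{\mathbb T}}\Big)\le CR^{-s}\big(t+R^{s+\nu}\big).$$

Split the integral in (B.1) at $R^{s+\nu}$ to obtain
$$H(R,e^R)\le C\Big(\frac{\log R}{Q(R)}+R^{1-s}\Big).$$
Combining this with $H(R,e^R)\ge1/Q(R)$ and Lemma B.1,
$$c\min\Big\{R^s,\frac{R\,Q(R)}{\log R}\Big\}\le\tau(R)\le C\min\{R^s,R\,Q(R)\}.$$
By the definition of $\xi$, we have $\liminf_R\log Q(R)/\log R=1/\xi(\omega)$. Theorem 4.2 now gives the exponent.

Almost every $\omega$ is Diophantine and has $\xi(\omega)=1/s$, so it satisfies (a). For the remaining claims, let $s\ge2$. We use two classical facts.

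- For $\xi_0\ge1/s$, the set $\{\xi(\omega)\ge\xi_0\}$ has Hausdorff dimension $(s+1)/(1+\xi_0)$ [8].
- The non-Diophantine vectors, including the resonant ones, form a set of dimension $s-1$ [5].

A vector that violates (a) is non-Diophantine or has $\xi\ge1/(s-1)$. Every vector with $\xi>1/(s-1)$ violates (4.3). Letting $\xi_0\downarrow1/(s-1)$ gives the dimension $s-1/s$. As this exceeds $s-1$, some vectors with $\xi>1/(s-1)$ are Diophantine. ∎

### F.2. Proof of Corollary 4.5

Put $v_0=1$ and $v_k=|\mathbf a_k|$ for $k\ne0$. By (D.1), or by Proposition E.1 at scale $\alpha_1L$, there is a finite set $\Lambda\subset\mathbb Z^s$ such that, for small $\varepsilon$,
$$\varepsilon|p_\theta|\le\tfrac12\max_{k\in\Lambda}v_k|p(\lambda_k)|\qquad(\deg p\le\theta).$$
The Hahn–Banach theorem provides numbers $b_k$ with
$$\sum_{k\in\Lambda}\frac{|b_k|}{v_k}\le\frac12,\qquad \sum_{k\in\Lambda}b_kp(\lambda_k)=\varepsilon p_\theta\quad(\deg p\le\theta).$$
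Fix a unit vector $\mathbf u\in\mathbb C^m$. Set $\mathbf a_k'=\mathbf a_k+b_k\mathbf u$ for $k\in\Lambda$, and leave the other modes unchanged. Taking $p=\zeta^t$ proves part 1.

For part 2, use the recurrence given by the monic polynomial of Appendix D.2 or E.2, multiplied by a power of $\zeta$ so that its degree is $\theta$. ∎

### F.3. Proof of Corollary 4.6

Lemma A.1 uses only the boundedness of $\mathbf z_t$ and the positive limit of the time average of $|\mathbf z_{t+1}-\mathbf z_t|^2$. Both survive the addition of a transient.

Let $t_0=\lceil3L/\sigma\rceil$. This is $o(L^s)$ because $s\ge2$, and the transient is $O(\varepsilon^3)$ for $t\ge t_0$. For large model orders, replace $G$ by $\zeta^{t_0}G$ in Appendix E.2. The degree bound still holds, and the transient adds only $\varepsilon^{3-o(1)}$ to the residual.

For small model orders, (E.2) remains valid for windows that start at $t\ge t_0$. We have $n+t_0\le d$ and $d+1-t_0\ge(d+1)/2$ for small $\varepsilon$. So at least $(d+1)/(4n+4)$ such disjoint windows are available, and the rest of the argument is unchanged. ∎
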